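# An efficiency bound for marginal smoothing of randomly sampled multilevel functional data, with application to binary outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Population average curves for multilevel functional data are commonly fitted by generalized estimating equations (GEE), with weighting by the true covariance taken as the standard of efficiency. We determine the actual efficiency bound. In our setting the outcomes are bounded, the numbers of cycles and of observations per cycle are fixed, and the mean lies in a periodic Sobolev space. The observation times are independent of each other and of the subject's latent curves, for which no parametric form or smoothness is assumed. Under mild regularity conditions, we find the exact constant in the local asymptotic minimax risk and construct one estimator, with data-driven smoothing, that attains it. For nondegenerate covariances we also find the exact constant for estimators that are affine in the responses. These include the linear penalized spline GEE with any prespecified working covariance. For binary outcomes with continuous latent probabilities and at least two cycles of two observations, the second constant is strictly larger whenever, at some time where the mean is not 1/2, the between-cycle correlation is positive and below the within-cycle correlations. The ratio of the sample sizes required can be exponential in the number of observations per subject.

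Key words: Efficiency bound; GEE; Multilevel functional data; Binary outcomes; Pinsker constant; Control variates

## 1 Introduction

Many clinical studies record an outcome several times in each of several treatment cycles, with the aim of estimating its average course in the population. Chen, Wang, Paik and Choi (2013) proposed a penalized spline GEE for such data. For continuous outcomes and few knots, they showed that the true covariance is the best working covariance. They closed by asking how the covariance structure should be chosen for multilevel binary data. Behind this lies a more basic question: how accurately can the population curve be estimated when the dependence is unknown, and does any covariance weighting reach that accuracy?

The literature on efficiency has mostly compared estimators within a class. Lin and Carroll (2000) found that conventional kernel GEE does best by ignoring correlation. Welsh et al. (2002), Wang (2003), Lin et al. (2004) and Zhu et al. (2008) showed that splines and seemingly unrelated kernels benefit from the true covariance. Chen, Fan and Jin (2008) obtained minimax efficiency among linear smoothers. For finite-dimensional parameters, GEE with the true covariance is efficient when only the conditional mean is restricted (Chamberlain 1987; Cheng et al. 2014). In functional data analysis, optimality among all estimators has been established at the level of rates (Cai and Yuan 2011; Gupta and Sriperumbudur 2026; Patilea and Saidi 2026). Rates do not distinguish the methods at issue here.

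We obtain the exact constant among all estimators, for bounded outcomes observed a fixed number of times under an independent random design. The constant is governed by the residual variance of one response after projection on an explicit space of control variates. The main step is to show that this space exhausts the information in the sampling scheme. We then show that, for nondegenerate binary data, two distinct levels of correlation are enough to make covariance weighting inefficient, except possibly where the mean is 1/2. This conclusion depends on the first two moments alone.

Several ingredients come from earlier work. Robins and Rotnitzky (1995) showed that augmentation can improve on GEE when responses on a finite schedule are missing, and our control variates are a continuous-time counterpart of theirs. Kassi and Patilea (2025) used control neighbors to estimate Fourier coefficients of a functional mean. The form of the constant is due to Pinsker (1980). Its local and heteroscedastic versions for independent data are due to Golubev (1991), Efromovich and Pinsker (1996) and Efromovich (2013). The lower bound uses the van Trees method (Gill and Levit 1995). The argument for binary data is related in spirit to the characterization of linear posterior means by Diaconis and Ylvisaker (1979).

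Section 1.1 gives the calculation that motivates the work. Section 2 sets out the model and defines the bound, and section 3 states the theorems. Section 4 describes the estimator and its smoothing parameters, and section 5 discusses the scope of the results. All proofs are in the appendix.

### 1.1 Motivating example: three binary responses

Take three standardized binary responses $X_1,X_2,X_3$ with the same success probability and skewness $\gamma$. The first two share a cycle and have correlation $r$. The third has correlation $x$ with each of them. Since $X_a^2=1+\gamma X_a$, an affine regression of one response on the other two determines $E(X_1X_2X_3)$. Affine regressions for $X_3$ and for $X_1$ would give, respectively,

$$\frac{2rx}{1+r}\,\gamma\qquad\text{and}\qquad \frac{x(r+x)}{1+x}\,\gamma .$$

The binary multilevel simulation of Chen et al. (2013) has $r=0.3$ and $x=0.07$, for which these values are $0.032\gamma$ and $0.024\gamma$. Unless the success probability is 1/2, one of the regressions must therefore be nonlinear. Covariance weighting uses only linear prediction. We show that the nonlinear part carries usable information about the mean curve.

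## 2 Marginal nonparametric models and control variates

### 2.1 Multilevel functional data

There are $n$ independent and identically distributed subjects, each with $J$ cycles of $m$ observations. Both $J$ and $m$ are fixed. We call the $M=Jm$ observations of a subject *sites*, and write $j(a)$ for the cycle of site $a$. The data on one subject are $O=(T_a,Y_a)_{a=1}^M$, with times and responses in $[0,1]$.

Fix a probability measure $\nu$ on $[0,1]$. A *kernel* is a measurable $p(t,y)\ge0$ with $\int p(t,y)\,d\nu(y)=1$ for all $t$. Each subject carries jointly measurable random kernels $P=(P_1,\dots,P_J)$ with unknown law $Q$. The times are independent with density $\rho$ and are independent of $P$. Given $P$ and the times, the $Y_a$ are independent with densities $P_{j(a)}(T_a,\cdot)$. The responses thus have conditional density

$$q(y_1,\dots,y_M\mid t_1,\dots,t_M)=E\prod_a P_{j(a)}(t_a,y_a). \tag{1}$$

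The only restriction on $Q$ is a common marginal mean:

$$E\int yP_j(t,y)\,d\nu(y)=\mu(t),\qquad j=1,\dots,J .$$

For binary outcomes, $\nu$ is uniform on $\{0,1\}$, and $P_j$ amounts to a random success probability $U_j(t)$. The curves $U_1,\dots,U_J$ may be rough and may depend on each other in any way. Functional mixed models with nested random effects are special cases.

We work near a fixed law $Q_0$, with mean $\mu_0$ and covariance matrix $\Sigma(T)=\mathrm{cov}(Y\mid T)$, under the following conditions.

**A1.** The density $\rho$ is positive and Hölder continuous on $[0,1]$, with some exponent $\alpha>0$.

**A2.** For an integer $s\ge1$, $\mu_0$ belongs to the periodic Sobolev space $H^s$. Its values lie in the interior of the convex hull of the support of $\nu$. The kernels under $Q_0$ are uniformly bounded.

**A3.** The eigenvalues of $\Sigma(T)$ are bounded away from zero on $[0,1]^M$.

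For binary outcomes, A2 says only that $\mu_0\in H^s$ and $0<\mu_0<1$. Condition A3 is needed only for comparisons with GEE. For binary outcomes it holds if $E[U_j(t)\{1-U_j(t)\}]$ is bounded away from zero.

### 2.2 Control variates

Let $E_b$ denote integration of $t_b$ against $\rho$, with all other arguments fixed. Suppose that $g(O)$ does not involve $Y_b$. Since $T_b$ is independent of the data at the other sites, $g-E_bg$ has mean zero given those data, whatever $Q$ may be.

A *control* for site $a$ is a function

$$g_a+\sum_{b\ne a}(g_b-E_bg_b),$$

where each $g_b$, including $g_a$, is bounded and does not involve $Y_b$. The term $g_a$ needs no centering. Its mean given $T_a=t$ can be estimated at the parametric rate by substituting $t$ for $T_a$ in every subject's data.

With expectations under $Q_0$, define

$$\sigma_a^2(t)=\inf_{\text{controls }g}E\{(Y_a-g)^2\mid T_a=t\},\qquad I(t)=\rho(t)\sum_a\sigma_a^{-2}(t),\qquad D=\int_0^1\frac{dt}{I(t)}. \tag{2}$$

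We use the conventions $1/0=\infty$ and $1/\infty=0$.

### 2.3 Covariance weighting

Let $w(T)$ be bounded with $E(w\mid T_a)=1$, and let $\check Y_a$ be any bounded predictor that does not involve $Y_a$. Then

$$\sigma_a^2(t)\le E\{w^2(Y_a-\check Y_a)^2\mid T_a=t\}. \tag{3}$$

To see this, write $w(Y_a-\check Y_a)=Y_a-w\check Y_a+(w-1)Y_a$. Integrating out the times $T_b$, $b\ne a$, one after another expresses $(w-1)Y_a$ as a telescoping sum of terms $g_b-E_bg_b$.

Under A3, let $\Sigma^{aa}$ be the $a$th diagonal entry of $\Sigma(T)^{-1}$. Given $T$, the best affine predictor of $Y_a$ from the other responses has error variance $1/\Sigma^{aa}$. With this predictor and $w=\Sigma^{aa}/E(\Sigma^{aa}\mid T_a)$, (3) gives

$$\sigma_a^{-2}(t)\ge E(\Sigma^{aa}\mid T_a=t). \tag{4}$$

Hence $D\le D_{\rm lin}$, where

$$I_{\rm lin}(t)=\rho(t)\sum_aE(\Sigma^{aa}\mid T_a=t),\qquad D_{\rm lin}=\int_0^1\frac{dt}{I_{\rm lin}(t)} .$$

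The function $I_{\rm lin}$ is the information that appears in the variance formulas for true-covariance smoothers (Wang 2003; Lin et al. 2004).

## 3 Asymptotic properties

Write $\|\cdot\|$ for the $L^2[0,1]$ norm and fix $L>0$. Let $\mathcal N(\delta)$ consist of the laws $Q$ in the model of section 2.1 such that

- the law of $O$ is within total variation distance $\delta$ of its law under $Q_0$, and
- $\mu\in H^s$ and $\|(\mu-\mu_0)^{(s)}\|^2\le L$.

Define

$$\mathcal R_n(\hat\mu,\delta)=n^{\frac{2s}{2s+1}}\sup_{Q\in\mathcal N(\delta)}E_Q\|\hat\mu-\mu\|^2,\qquad \Gamma(D)=\{(2s+1)L\}^{\frac1{2s+1}}\Big\{\frac{sD}{\pi(s+1)}\Big\}^{\frac{2s}{2s+1}} .$$

**Theorem 1.** *Assume A1 and A2.*

1. *With the infimum taken over all estimators,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\hat\mu}\mathcal R_n(\hat\mu,\delta)\ge\Gamma(D).$$
2. *The estimator $\hat\mu_n$ of section 4, which uses no knowledge of $Q_0$, $\rho$, $\nu$, $s$ or $L$, satisfies*
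$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\hat\mu_n,\delta)\le\Gamma(D).$$

We summarize such a pair of bounds by saying that the local minimax constant is $\Gamma(D)$.

Call an estimator *affine* if, given all the observation times, it is an affine function of the responses. Its coefficients may depend on $Q_0$, $\rho$, $s$, $L$ and $\delta$.

**Theorem 2.** *Assume A1 through A3. The local minimax constant equals $\Gamma(D_{\rm lin})$ in each of the following problems.*

1. *The laws range over $\mathcal N(\delta)$, and only affine estimators are allowed.*
2. *All estimators are allowed, and $\mathcal N(\delta)$ is enlarged by replacing the structure (1) with the sole requirement that $E(Y_a\mid T)=\mu(T_a)$ for all $a$.*

**Theorem 3.** *Let the outcomes be binary.*

1. *Assume A1 through A3, and let each $U_j$ be continuous in probability under $Q_0$. Suppose there are cycles $j,j'$ and times $t,t'$ with*
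$$\mu_0(t)\ne\tfrac12,\qquad 0<|\mathrm{corr}\{U_j(t),U_{j'}(t')\}|<1 .$$
*Suppose that $m\ge2$ if $j\ne j'$, and that $m\ge3$ if $j=j'$. Then $D<D_{\rm lin}$.*
2. *For uniform $\rho$ and every $M\ge3$, some $Q_0$ satisfying A2 and A3 has $D_{\rm lin}/D>2^{M-4}/M^2$.*

**Corollary 1.** *Let the outcomes be binary, with $J,m\ge2$, A1 through A3, and latent probabilities that are continuous in probability. Then $D<D_{\rm lin}$ if $\mu_0\not\equiv1/2$ and either of the following holds:*

- *the correlation is nested exchangeable, with the between-cycle value positive and below the within-cycle value;*
- *$Q_0$ is a logistic model with independent nondegenerate normal intercepts for subjects and cycles.*

Indeed, in both cases $\mathrm{corr}\{U_1(t),U_2(t)\}\in(0,1)$ for every $t$.

**Remark 1.** The penalized spline GEE in equation (2) of Chen et al. (2013) is affine for every prespecified working covariance, set of knots and smoothing parameter. In terms of local maximum risk, it therefore needs asymptotically at least $D_{\rm lin}/D$ times as many subjects as $\hat\mu_n$, even when the true covariance is supplied.

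The proof uses only laws with $\sup|\mu-\mu_0|=O(n^{-1/6})$. The bound thus extends to any estimator whose mean squared $L^2$ distance from an affine one is $o(n^{-2s/(2s+1)})$ uniformly on those laws. Asymptotic theory for GEE with a nonlinear link or an estimated correlation rests on expansions of this kind. We do not verify one for any particular algorithm.

**Remark 2.** Part 2 of Theorem 2 gives the precise sense in which the true covariance is efficient. It is efficient if the time of one measurement is allowed to alter the joint law of the *other* measurements. This cannot happen when latent curves are sampled at independent times. The gap between $D$ and $D_{\rm lin}$ is the value of that fact.

**Remark 3.** The gap may be small when correlations are weak, and the example behind part 2 of Theorem 3 is extreme. Simple models can nevertheless show a sizeable gap. Let $m=4$, and give each cycle an independent fair binary state that is misread with probability $\eta$ at each observation. With $r=(1-2\eta)^2$,

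$$1/\Sigma^{aa}=\eta(1-\eta)\frac{1+3r}{1+2r}.$$

Predicting by the majority of the other three readings gives $\sigma_a^2\le\eta+3\eta^2$. Hence $\liminf_{\eta\to0}D_{\rm lin}/D\ge4/3$.

## 4 Selection of the control variates and the smoothing parameter

A *rule* $\psi$ consists of bounded functions $c_a(t)$ with $\sum_ac_a=1$ and bounded functions $g_{ab}(O)$ that do not involve $Y_b$. Its residuals and variance criterion are

$$R_a=c_a(T_a)Y_a-g_{aa}-\sum_{b\ne a}(g_{ab}-E_bg_{ab}),\qquad V_Q(\psi)=\sum_aE_Q\frac{R_a^2}{\rho(T_a)^2}.$$

Let $\beta_a(t)$ be the mean of $g_{aa}$ after $t$ is substituted for $T_a$. For every rule and every $Q$,

$$E_Q(R_a\mid T_a=t)=c_a(t)\mu(t)-\beta_a(t). \tag{5}$$

A poor rule therefore costs variance but causes no bias, as with a poor working covariance.

Split the subjects into a pilot sample and a validation sample, each of size $n_0=\lfloor n/\log n\rfloor$, and a main sample of size $n_1=n-2n_0$. Put $N=2^{\lceil\sqrt{\log n}\rceil}$, and divide every time axis and response axis into $N$ equal cells.

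*Step 1.* Let $\hat\rho$ be the pilot histogram of the times, truncated below at $1/N$. Define $\hat R_a$ as $R_a$, with $\hat\rho$ replacing $\rho$ in $E_b$. Among rules that are constant on grid cells and bounded by $N$, choose $\hat\psi$ to minimize the pilot average of $\sum_a\hat R_a^2/\hat\rho(T_a)^2$. This is a constrained least squares problem. Estimate the functions $\beta_a$ of $\hat\psi$ by pilot averages $\hat\beta_a$.

*Step 2.* For each $K\le n$, regress $Y_1$ on trigonometric polynomials in $T_1$ of degree at most $K$, by least squares in the pilot sample. Truncate the fit to $[0,1]$ and call it $\tilde\mu_K$.

*Step 3.* Let $e_k(t)=e^{2\pi\sqrt{-1}\,kt}$. Using $\hat\psi$ and the main sample, compute

$$W_{ia}=\frac{\hat R_{ia}+\hat\beta_a(T_{ia})-c_a(T_{ia})\tilde\mu_K(T_{ia})}{\hat\rho(T_{ia})},\qquad \hat\theta_k=\int\tilde\mu_K\bar e_k+\frac1{n_1}\sum_{i,a}\bar e_k(T_{ia})W_{ia}.$$

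For integers $1\le s',K\le n$, let $\hat\mu_{s',K}$ be $\sum_k\omega_k\hat\theta_ke_k$ truncated to $[0,1]$. Here $\omega_k=1$ for $|k|\le\sqrt K$, and $\omega_k=(1-|k/K|^{s'})_+$ otherwise.

*Step 4.* Let $\hat\mu_n$ be the candidate $f=\hat\mu_{s',K}$ that minimizes $\sum_i\{Y_{i1}-f(T_{i1})\}^2/\hat\rho(T_{i1})$ over the validation sample.

## 5 Discussion

For sparse multilevel data under independent random sampling, efficient marginal smoothing is a problem of prediction. Covariance weighting solves its linear part. For binary outcomes under the conditions of Theorem 3, a nonlinear part always remains. It can be recovered without a likelihood, a random effects distribution or a smooth covariance. By Theorem 1, no other procedure, including one based on a mixed model, does better uniformly near $Q_0$.

The results concern one periodic mean curve, bounded outcomes and fixed cluster sizes. They cover the type of design simulated by Chen et al. (2013), but not the regular recording grid of their clinical data. The full grid in Step 1 serves to establish attainability and is impractically large unless $M$ is small. Since (5) holds for every rule, a natural practical choice is a small family of rules built from the predictions of a fitted mixed model. We have not studied finite-sample performance.

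## Technical appendix

Constants $C$ do not depend on $n$. For $D'>0$, define $K$ by

$$(2\pi K)^{2s+1}=\frac{\pi(s+1)(2s+1)Ln}{sD'}. \tag{6}$$

For $\omega_k=(1-|k/K|^s)_+$, Riemann sums over $k\in\mathbb Z$ give

$$\frac{D'}n\sum_k\omega_k(1-\omega_k)\sim\frac{L}{(2\pi K)^{2s}},\qquad \frac{D'}n\sum_k\omega_k\sim\Gamma(D')\,n^{-\frac{2s}{2s+1}}. \tag{7}$$

These relations are unchanged if $K$ is rounded, or if $\omega_k$ is reset to 1 for $|k|\le\sqrt K$.

### A.1 The controls exhaust the information

Fix a site $a$. Let $\mathcal G_a$ be the set of finite sums

$$G=\sum_r h_r(y_a)\prod_{b\ne a}p_{r,j(b)}(t_b,y_b), \tag{8}$$

where the $p_{rj}$ are kernels with values in $[1/2,3/2]$, and the $h_r$ are bounded with

$$\int h_r\,d\nu=0,\qquad \sum_r\int yh_r\,d\nu=1 .$$

This set is nonempty because $\nu$ is nondegenerate by A2. It does not depend on the time at site $a$.

**Lemma 1.** *For any law in the model with $q$ bounded above and away from zero, and for every $t$,*
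$$\sigma_a^{-2}(t)=\inf_{G\in\mathcal G_a}E\{(G/q)^2\mid T_a=t\}.$$

*Proof.* All expectations are conditional on $T_a=t$. The conditional law has density $q$ with respect to $\Lambda=\nu\otimes(\rho\,dt\otimes\nu)^{\otimes(M-1)}$, so its $L^2$ norm is equivalent to that of $\Lambda$. Let $N_b$ denote integration of $y_b$ against $\nu$.

For $G\in\mathcal G_a$ we have $N_aG=0$, and $N_bG$ is free of $t_b$ when $b\ne a$. Hence $G/q$ is orthogonal to every control. Also $E(Y_aG/q)=1$. The Cauchy–Schwarz inequality gives $1\le\sigma_a^2(t)E(G/q)^2$. In particular, $\sigma_a(t)>0$.

For the converse, let $e$ be the residual of $Y_a$ after projection on the closure of the controls. Put $G^*=eq/\sigma_a^2(t)$. Then

$$\int y_aG^*\,d\Lambda=1,\qquad E(G^*/q)^2=\sigma_a^{-2}(t).$$

Orthogonality to the controls says that $N_aG^*=0$ and that $N_bG^*=E_bN_bG^*$ for $b\neq a$.

Let $\mathcal K$ be the space of $k\in L^2(\rho\,dt\otimes\nu)$ for which $\int k(t,y)\,d\nu(y)$ is constant in $t$. The orthogonal projector on $\mathcal K$ in coordinate $b$ is $\mathrm{Id}-N_b+E_bN_b$. These commuting projectors all fix $G^*$, so

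$$G^*\in L_0^2(\nu)\otimes\mathcal K^{\otimes(M-1)},$$

where $L^2_0$ denotes the functions with mean zero.

Permutations of sites within cycles that fix $a$ preserve $q$, $Y_a$ and the space of controls. They therefore preserve $G^*$. By polarization, $G^*$ lies in the closed span of the tensors

$$h\otimes k_1^{\otimes m_1}\otimes\dots\otimes k_J^{\otimes m_J},\qquad h\in L^2_0(\nu),\quad k_j\in\mathcal K,$$

where $m_j$ counts the sites other than $a$ in cycle $j$. We may take $h$ and the $k_j$ bounded, since the projectors preserve boundedness.

For bounded $k\in\mathcal K$ and small $x$, the function $1+xk$ is a constant multiple of a kernel with values in $[1/2,3/2]$. The tensor $k^{\otimes m_j}$ is a coefficient of the polynomial $x\mapsto(1+xk)^{\otimes m_j}$. It is thus a linear combination of the values of this polynomial at small $x$. It follows that $G^*$ is an $L^2$ limit of sums of the form (8), apart from normalization. Their integrals against $y_a$ tend to 1, so they can be rescaled to lie in $\mathcal G_a$. ∎

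### A.2 A lower bound from information

Consider laws of $O$ indexed by continuous functions $f$ with $\|f\|_\infty$ sufficiently small, with mean $\mu_0+f$ and design density $\rho$. For a direction $\phi$, let $S_f(\phi)$ be a statistic of one subject that has mean zero given $T$ and satisfies

$$E_fS_f(\phi)^2\le\int F\phi^2+C\|\phi\|_1^2. \tag{9}$$

Here $F$ is measurable and bounded above and away from zero. Consider estimators for which, given all the times $\mathbf T$,

$$\frac{d}{dx}E_{f+x\phi}\{\hat\mu(t)\mid\mathbf T\}\Big|_{x=0}=E_f\Big\{\hat\mu(t)\sum_iS_{f,i}(\phi)\,\Big|\,\mathbf T\Big\}. \tag{10}$$

**Lemma 2.** *Uniformly over these estimators, the maximum risk over such $f\in H^s$ with $\|f^{(s)}\|^2\le L$ is at least*
$$\Big\{\Gamma\Big(\int 1/F\Big)-o(1)\Big\}\,n^{-\frac{2s}{2s+1}} .$$

*Proof.* Fix a small $\epsilon>0$. Bounded smooth approximation of $F^{-1/2}$ gives a smooth, positive, periodic function $A$ such that $D'=\int A^2$ is within $\epsilon$ of $\int1/F$ and $\int FA^4\le(1+\epsilon)D'$. Define $K$ by (6), with $(1-\epsilon)L$ in place of $L$. Sums below run over $\epsilon K\le|k|<K$. Put

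$$\omega_k=1-|k/K|^s,\qquad \tau_k^2=\frac{\omega_k}{n(1-\omega_k)}\le\frac{\epsilon^{-s}}n .$$

*The prior.* Let $\varphi_k(t)$ be $\sqrt2\cos 2\pi kt$ for $k>0$ and $\sqrt2\sin2\pi kt$ for $k<0$. Set

$$f=A\sum_k\theta_k\varphi_k,\qquad \theta_k=\tau_k\zeta_k .$$

The $\zeta_k$ are independent with a common smooth, compactly supported density of mean 0, variance 1 and Fisher information at most $1+\epsilon$. Surely, $\|f\|_\infty=O(K/\sqrt n)=O(n^{-1/6})$.

Leibniz's rule, the identity $\varphi_k^2+\varphi_{-k}^2=2$ and (7) give

$$E\|f^{(s)}\|^2=\{1+o(1)\}D'\sum_k(2\pi k)^{2s}\tau_k^2\le\{1-\epsilon+o(1)\}L .$$

Moreover, $\|f^{(s)}\|^2$ is a quadratic form in at most $2K$ of the $\zeta_k$, with operator norm $O(K^{2s}/n)=O(1/K)$. Its variance is therefore $O(1/K)$.

Let $\chi$ be smooth with values in $[0,1]$, equal to 1 below $(1-\epsilon/2)L$ and to 0 above $L$. Multiply the density of $\theta$ by $\chi^2(\|f^{(s)}\|^2)$ and renormalize. The normalizing constant tends to 1. The resulting prior $\varpi$ is supported on $\|f^{(s)}\|^2\le L$.

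*The information inequality.* Fix $t$, and move $\theta$ in the direction $v_k=\omega_k\varphi_k(t)/n$. Then $f$ moves in the direction

$$\phi_t(x)=A(x)\kappa(x-t)/n,\qquad \kappa(x)=\sum_k\omega_k\cos2\pi kx .$$

Let $\mathcal S=\sum_iS_{f,i}(\phi_t)+\partial_v\log\varpi$. Integration by parts in $\theta$, together with (10), gives

$$E[\{\hat\mu(t)-\mu(t)\}\mathcal S\mid\mathbf T]=\phi_t(t).$$

Expanding $\{\hat\mu(t)-\mu(t)-A(t)\mathcal S\}^2\ge0$, we obtain

$$E\{\hat\mu(t)-\mu(t)\}^2\ge A(t)^2\Big(\frac2n\sum_k\omega_k-E\mathcal S^2\Big). \tag{11}$$

The two parts of $\mathcal S$ are uncorrelated. The derivative of the cutoff in direction $v$ is $O(\|\phi_t^{(s)}\|)=O(n^{-1/2})$. The prior part thus has second moment at most

$$(1+\epsilon)\sum_k\frac{v_k^2}{\tau_k^2}+o(K/n)=\frac{1+\epsilon}n\sum_k\omega_k(1-\omega_k)+o(K/n).$$

Summation by parts gives $|\kappa(x)|\le C\min(K,1/|x|)$ for $|x|\le1/2$, while $\|\kappa\|^2=\sum\omega_k^2\asymp K$. Hence $\|\kappa\|_1=O(\log K)$, and $\kappa^2/\|\kappa\|^2$ is an approximate identity. By (9), the second moment of the data part, integrated against $A(t)^2\,dt$, is at most

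$$\frac1n\sum_k\omega_k^2\int FA^4+o(K/n).$$

Integrating (11) now bounds the Bayes risk below by $(1-\epsilon)(D'/n)\sum_k\omega_k-o(K/n)$. Apply (7) and let $\epsilon\to0$. ∎

### A.3 Proof of Theorem 1, part 1

Fix $\delta\in(0,1)$. By A2, exponential tilting of $\nu$ gives a kernel $p^\circ$ with mean $\mu_0$ that is bounded above and away from zero. Let $Q_1$ give weight $1-\delta$ to $Q_0$ and weight $\delta$ to the point $(p^\circ,\dots,p^\circ)$. Its density $q_1$ satisfies the hypothesis of Lemma 1. Since $q_1\ge(1-\delta)q_0$ and the controls do not depend on the law, $D(Q_1)\ge(1-\delta)D$.

For each cycle, take a countable $L^2$-dense subset of $\mathcal G_a$, using the same subset, up to relabeling, for all its sites. At each $t$, let $G_a(t,\cdot)$ minimize $E_1\{(G/q_1)^2\mid T_a=t\}$ among the first $R'$ elements, with ties resolved by the smallest index. Put

$$F_0(t)=\rho(t)\sum_aE_1\{(G_a/q_1)^2\mid T_a=t\}.$$

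This function is bounded above and away from zero. By Lemma 1 and monotone convergence, given $\epsilon>0$ we can fix $R'$ so that $\int1/F_0\ge(1-\delta)D-\epsilon$.

The chosen functions involve finitely many $J$-tuples of kernels, say $p_1,\dots,p_R$. We can therefore write

$$G_a=\sum_{r=1}^Rh_{r,j(a)}(t_a,y_a)\prod_{b\ne a}p_{r,j(b)}(t_b,y_b),$$

with bounded measurable $h_{rj}$ satisfying $\int h_{rj}(t,y)\,d\nu=0$ and $\sum_r\int yh_{rj}(t,y)\,d\nu=1$.

Next we realize these directions inside the model. Fix a small $\delta'<\delta$. Form $Q_f$ from $Q_1$ by removing mass $\delta'$ from the added point and placing mass $\delta'/R$ on each of the $J$-tuples

$$\big(p_{rj}+(R/\delta')\,f\,h_{rj}\big)_{j=1}^J,\qquad r=1,\dots,R .$$

These are kernels when $\|f\|_\infty$ is small. At $f=0$, the transfer changes the mean of each cycle by $O(\delta')$. Restore it by adding $x_j(t)h^\circ(y)$ to the $j$th copy of $p^\circ$, where $x_j=O(\delta')$ and $h^\circ$ is bounded with $\int h^\circ d\nu=0$ and $\int yh^\circ d\nu=1$.

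Every cycle then has mean $\mu_0+f$ under $Q_f$. Since $Q_f\ge(1-\delta)Q_0$, we have $Q_f\in\mathcal N(\delta)$ whenever $\|f^{(s)}\|^2\le L$. Uniformly as $\|f\|_\infty\to0$,

$$q_f=q_1+O(\delta')+o(1),\qquad \partial_\phi q_f=\sum_a\phi(t_a)\{G_a+o(1)\}.$$

Take $S_f(\phi)=\partial_\phi q_f/q_f$. In its second moment, the terms with $a\ne b$ total at most $C\|\phi\|_1^2$, because $T_a$ and $T_b$ are independent with bounded densities. For small $\delta'$ and $\|f\|_\infty$, the diagonal terms total at most $(1+\epsilon)\int F_0\phi^2$. So (9) holds with $F=(1+\epsilon)F_0$.

Any estimator may be truncated to $[0,1]$ without increasing its risk, and it then satisfies (10). Lemma 2 and $\epsilon\to0$ give the lower bound $\Gamma\{(1-\delta)D\}$. Let $\delta\to0$. ∎

### A.4 Proof of Theorem 1, part 2

*A nearly optimal step rule.* Since $q_0$ is bounded, the infimum in (2) can be taken over a countable list of controls that does not depend on $t$ and begins with zero. Let $\sigma_{a,R}^2(t)$ be the minimum over the first $R$ of them. Choose $c_a\propto(\sigma_{a,R}^2+1/R)^{-1}$, and use $c_a$ times the minimizing control. This rule has

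$$V_{Q_0}\le\int\Big\{\rho\sum_a(\sigma^2_{a,R}+1/R)^{-1}\Big\}^{-1},$$

and the right side decreases to $D$ as $R\to\infty$.

Now average the functions of the rule over dyadic cells, with respect to Lebesgue measure and $\nu$. This preserves the constraints on a rule, and the averages converge in $L^2$. So for each $\epsilon>0$ there is a dyadic step rule $\psi^*$ with $V_{Q_0}(\psi^*)\le D+\epsilon$. As $\psi^*$ is bounded, for small $\delta$ we have

$$V_Q(\psi^*)\le D':=D+2\epsilon\qquad\text{for all }Q\in\mathcal N(\delta).$$

Fix such a $\delta$. All estimates below are uniform over $\mathcal N(\delta)$.

*The pilot sample.* Consider the pilot averages of each grid cell indicator multiplied by $1$, $Y_a$ or $Y_a^2$. Let $\mathcal E$ be the event that all of them are within $n^{-1/2}\log^2n$ of their means. Since $N=n^{o(1)}$, there are $n^{o(1)}$ such averages. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le n^{-2}$ for large $n$. The loss is at most 1, so $\mathcal E^c$ may be ignored.

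On $\mathcal E$, uniformly over the rules allowed in Step 1,

$$\|\rho/\hat\rho-1\|_\infty\le CN^{-\alpha},\qquad \|\hat R_a-R_a\|_\infty+\|\hat\beta_a-\beta_a\|_\infty\le n^{-1/2+o(1)} .$$

The second bound holds because, for step rules, $E_bg_{ab}$ and $\beta_a$ depend only on cell probabilities. Likewise, the pilot criterion equals $\{1+o(1)\}V_Q(\psi)+o(1)$. The rule $\psi^*$ is eventually allowed, so $V_Q(\hat\psi)\le D'+o(1)$.

Take the candidate with $s'=s$ and with $K$ given by (6), rounded. We use Theorem 11.3 of Györfi et al. (2002). For bounded responses, it bounds the mean integrated squared error of truncated least squares in a $d$-dimensional space by $Cd(1+\log n_0)/n_0$ plus eight times the squared approximation error, with both errors measured in $L^2(\rho)$. This gives

$$E\|\tilde\mu_K-\mu\|^2\le C(K/n)\log^2n .$$

*Bias.* Condition on the pilot sample. By (5), the mean of $\hat\theta_k$ is the $k$th Fourier coefficient of $\mu+\Delta$, where

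$$\Delta=(\rho/\hat\rho-1)(\mu-\tilde\mu_K)+O(n^{-1/2+o(1)}).$$

Since $N^{-\alpha}\log n\to0$, we have $E(\|\Delta\|^2;\mathcal E)=o(K/n)$.

The filter changes $\mu-\mu_0$ by at most $\sqrt L(2\pi K)^{-s}$ in norm. It changes the fixed function $\mu_0\in H^s$ by $o(K^{-s})$, because $\omega_k=1$ for $|k|\le\sqrt K$. The expected squared bias is thus at most $L(2\pi K)^{-2s}+o(K/n)$.

*Variance.* Conditionally on the pilot sample,

$$n_1\mathrm{var}(\hat\theta_k)\le\sum_aEW_a^2+\sum_{a\ne b}E\{\bar e_k(T_a)e_k(T_b)W_aW_b\}. \tag{12}$$

By (5), the numerator of $W_a$ is

$$R_a-E(R_a\mid T_a)+c_a(T_a)(\mu-\tilde\mu_K)(T_a)+o(1).$$

Centering does not increase the conditional second moment, and $N^2E\|\mu-\tilde\mu_K\|^2\to0$. The first sum in (12) therefore has expectation at most $D'+o(1)$ over $\mathcal E$.

The terms of the second sum are Fourier coefficients of $E(W_aW_b\mid T_a,T_b)\rho(T_a)\rho(T_b)$, a function bounded by $CN^2$. By the inequalities of Bessel and Cauchy–Schwarz, their absolute values sum over $|k|\le K$ to $O(\sqrt KN^2)=o(K)$.

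The risk of this candidate is consequently at most

$$\frac L{(2\pi K)^{2s}}+\frac{D'}n\sum_k\omega_k^2+o(K/n)=\{\Gamma(D')+o(1)\}\,n^{-\frac{2s}{2s+1}}, \tag{13}$$

where the equality follows from (7).

*Validation.* Condition on the first two samples, with $\mathcal E$ holding. For a candidate $f$, put

$$Z_f=\frac{\{Y_1-f(T_1)\}^2-\{Y_1-\mu(T_1)\}^2}{\hat\rho(T_1)} .$$

Then $|Z_f|\le C$, $EZ_f=\{1+o(1)\}\|f-\mu\|^2$ and $EZ_f^2\le C\,EZ_f$. Apply Bernstein's inequality with a union bound over the $n^2$ candidates. With probability at least $1-n^{-2}$, every validation average satisfies

$$|\bar Z_f-EZ_f|\le \frac{EZ_f}{\log n}+\frac{C\log^3n}{n}.$$

The selected candidate thus has risk at most $1+o(1)$ times (13), plus $O(n^{-1}\log^3n)$. Let $\delta\to0$ and then $\epsilon\to0$. ∎

### A.5 Proof of Theorem 2

*Lower bound in part 1.* Use the laws $Q_f$ of section A.3, with covariance matrices $\Sigma_f(T)$. Write $\phi(T)$ for the vector with entries $\phi(T_a)$, and take the quasi-score

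$$S_f(\phi)=\phi(T)^\top\Sigma_f(T)^{-1}\{Y-(\mu_0+f)(T)\}.$$

Since $\mathrm{cov}\{Y,S_f(\phi)\mid T\}=\phi(T)$, every affine estimator satisfies (10). The covariance of a mixture is at least the mixture of the covariances, so $\Sigma_f\ge(1-\delta)\Sigma$. Together with A3, this gives (9) with $F=I_{\rm lin}/(1-\delta)$. Apply Lemma 2.

*Lower bound in part 2.* The conditional densities

$$q_f=q_0\,\big[1+f(T)^\top\Sigma^{-1}\{Y-\mu_0(T)\}\big]$$

have mean $\mu_0+f$ and lie in the enlarged model when $\|f\|_\infty$ is small. Their scores satisfy (9) with $F=(1+\epsilon)I_{\rm lin}$, and every bounded estimator satisfies (10). Apply Lemma 2.

*Upper bounds.* It suffices to give an affine estimator that attains the constant over the enlarged neighborhoods. By section 2.3, the residuals

$$R_a=\frac{\rho(T_a)}{I_{\rm lin}(T_a)}\,\big[\Sigma^{-1}\{Y-\mu_0(T)\}\big]_a$$

come from a bounded rule with $c_a=\rho E(\Sigma^{aa}\mid T_a)/I_{\rm lin}$. This rule has $V_{Q_0}=D_{\rm lin}$. All its functions are affine in the responses, so (5) requires only that $E(Y_b\mid T)=\mu(T_b)$ for all $b$.

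Run Step 3 with this rule, with $\hat\rho=\rho$ and $\tilde\mu_K=\mu_0$, and without truncation. The resulting estimator is affine. Now $\Delta=\sum_a(\hat\beta_a-\beta_a)$, so $E\|\Delta\|^2=O(1/n_0)$. On the enlarged neighborhood, $V_Q\le D_{\rm lin}+C\delta$ and $\|\mu-\mu_0\|^2\le C\delta$. The bias and variance calculations of section A.4 then yield (13) with $D'=D_{\rm lin}+C\sqrt\delta$. ∎

### A.6 Proof of Theorem 3

*Part 1.* Suppose that $D=D_{\rm lin}$. Then (4) is an equality for every $a$ and almost every $t$. In (3), keep the positive weight used for (4), and replace the affine predictor by $E(Y_a\mid T,Y_{-a})$. The right side cannot decrease, so the two predictors agree. Thus, for almost every $T$ and every $a$,

$$E\big([\Sigma^{-1}\{Y-\mu_0(T)\}]_a\mid T,Y_{-a}\big)=0 .$$

For a set $B$ of sites, condition these equations, for $a\notin B$, on $(T,Y_B)$. The principal submatrices of $\Sigma^{-1}$ are invertible, so $E(Y_{B^c}\mid T,Y_B)$ is affine in $Y_B$. In particular, every response has an affine regression on any two others.

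Let $X_1,X_2,X_3$ be three standardized responses, with skewnesses $\gamma_1,\gamma_2,\gamma_3$. Let $b_2,b_3$ be the linear regression coefficients of $X_1$ on $X_2,X_3$. Since $X_a^2=1+\gamma_aX_a$,

$$E(X_1X_2X_3)=\mathrm{corr}(X_2,X_3)\,(b_2\gamma_2+b_3\gamma_3). \tag{14}$$

Both sides are continuous in the times, by A3 and continuity in probability. Hence (14) holds at all times, including ties.

Place sites 1 and 2 in cycle $j$ at time $t$, with mutual correlation $r\ge0$ and skewness $\gamma\neq0$. Place site 3 in cycle $j'$ at time $t'$, with skewness $\gamma'$ and correlation $x\ne0$ with each of the others. Applying (14) with site 3, and then site 1, as the response gives

$$\frac{2rx\gamma}{1+r}=\frac{x\{(r-x^2)\gamma+x(1-r)\gamma'\}}{1-x^2}.$$

By A3, $r<1$ and $x^2<1$. The equation reduces to

$$x(1+r)\gamma'=(r+x^2)\gamma .$$

Now place two sites at $(j',t')$, with mutual correlation $r'$, and one at $(j,t)$. The same argument gives $x(1+r')\gamma=(r'+x^2)\gamma'$. Eliminating $\gamma'$, we obtain

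$$x^2(1+r)(1+r')=(r+x^2)(r'+x^2),$$

that is, $(x^2-rr')(1-x^2)=0$. But $x/\sqrt{rr'}$ is the correlation of $U_j(t)$ and $U_{j'}(t')$, which is not $\pm1$. This is a contradiction.

*Part 2.* Put $d=M-2$. Divide $[0,1]$ into $2^d$ equal intervals, labeled by the elements of $\mathbb F_2^d$, and let $\ell(t)$ be the label at time $t$. Each subject draws a uniformly random affine function $\xi:\mathbb F_2^d\to\mathbb F_2$. In every cycle, the response at $t$ is $\xi\{\ell(t)\}$, flipped independently with probability $\eta\in(0,1/2)$. Then $\mu_0=1/2$, and the eigenvalues of $\Sigma$ are at least $\eta(1-\eta)$. So A2 and A3 hold.

Responses in different intervals are uncorrelated. Hence $\Sigma^{aa}=4$ unless another site shares the interval of site $a$, and

$$I_{\rm lin}\le M\Big\{4+\frac{(M-1)2^{-d}}{\eta(1-\eta)}\Big\}.$$

Let $B$ be the event that the labels of the other $d+1$ sites are affinely independent. Its probability is $\prod_{i=1}^d(1-2^{-i})>1/4$. On $B$, the label at site $a$ is a sum of an odd number of the other labels. The sum modulo 2 of the corresponding responses then equals $Y_a$, except with probability at most $M\eta$.

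Use this predictor in (3), with $w=1_B/\Pr(B)$. This gives $\sigma_a^2\le4M\eta$, so $D\le4\eta$. Therefore

$$\liminf_{\eta\to0}\frac{D_{\rm lin}}D\ge\frac{2^{M-4}}{M(M-1)}>\frac{2^{M-4}}{M^2}. \qquad ∎$$
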